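# Lancaster correlation on convex sets – a characterization of independence and a sharp bound for maximum correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear Lancaster correlation of Holzmann and Klar is a lower bound for maximum correlation, built from two Pearson correlations. We ask whether it can overlook the dependence in a uniform distribution on a planar convex set, and show that it cannot: it vanishes only for rectangles with sides parallel to the axes. This follows from a sharp inequality between its two components, which implies that uncorrelated coordinates of any planar convex body have non-positively correlated squares. We then prove a converse to the lower bound. Among these distributions, the largest maximum correlation compatible with a Lancaster correlation of at most $r$ is asymptotic to $96^{1/4}j^{-1}r^{1/4}$ as $r\to0$, where $j$ is the first positive zero of the Bessel function $J_1$. This gives the exact separation rate of the associated test for independence. In contrast, the rank version of the coefficient vanishes for some convex sets with dependent coordinates.

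## 1 Introduction

A measure of dependence should vanish only under independence. This is one of the axioms of Rényi (1959), and it holds for the maximum correlation $\rho_{\max}(X,Y)$ of Hirschfeld (1935) and Gebelein (1941), the supremum of the Pearson correlations $\rho_{\rm Pear}(f(X),g(Y))$ over non-constant square-integrable transformations. A coefficient computed from finitely many moments can satisfy the axiom only on a restricted class of distributions.

Holzmann and Klar (2023) proposed such a coefficient. Write $\breve X,\breve Y$ for the standardized variables. Their *linear Lancaster correlation* is

$$
\rho_{L,l}=\max(|\rho_{l1}|,|\rho_{l2}|),\qquad \rho_{l1}=\rho_{\rm Pear}(X,Y),\quad \rho_{l2}=\rho_{\rm Pear}(\breve X^2,\breve Y^2).
$$

The rank version $\rho_L=\max(|\rho_{R1}|,|\rho_{R2}|)$ is defined in the same way from the normal scores $\Phi^{-1}(F_X(X))$ and $\Phi^{-1}(F_Y(Y))$. Both are at most $\rho_{\max}$. Equality holds for the Lancaster distributions with normal margins described by Sarmanov and Bratoeva (1967). The argument requires polynomial canonical variables, as do many other exact computations of maximum correlation; see Buja (1990) and Papadatos and Xifara (2013).

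Some of the best numerical results of Holzmann and Klar, however, concern uniform distributions on convex sets. With 100 observations from a disc or a rhombus, their test based on $\rho_{L,l}$ has power 0.92 and 1.00, compared with 0.05 and 0.13 for distance correlation. For a general convex set the canonical variables are not polynomials. Moreover, convex sets form an infinite-dimensional family, on which $\rho_{L,l}=0$ imposes only two equations. One would therefore expect many convex sets whose dependence goes unnoticed. Are there any, and how small can $\rho_{L,l}$ be compared with $\rho_{\max}$?

We show that there are none, and that all uniform distributions on planar convex sets satisfy

$$
\rho_{L,l}\le\rho_{\max}\le C\,\rho_{L,l}^{1/4}\tag{1}
$$

with a universal constant $C$. The exponent is optimal, and we find the best constant in the limit of weak dependence.

The closest earlier work is in convex geometry. There, a centered body with uncorrelated coordinates is said to have the *square negative correlation property* if the squares of distinct coordinates have non-positive covariance. Anttila, Ball and Perissinaki (2003) used this property of $\ell_p$-balls to prove a central limit theorem. Wojtaszczyk (2007) established it for generalized Orlicz balls and gave a counterexample among unconditional bodies in dimension three. Alonso-Gutiérrez and Bernués (2018) studied $\ell_p$-balls in rotated coordinates. Theorem 2 below contains the property for all planar convex bodies, without any symmetry assumption and with the case of equality. We are not aware of an earlier proof in this generality, nor of an upper bound like (1).

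The paper is organized as follows. Section 2 gives examples, the characterization of independence, and its limits. In Section 3 we compare the coefficient with maximum correlation and draw consequences for testing. Section 4 concludes, and the longer proofs are in the appendix.

## 2 Lancaster correlation and independence on convex sets

A *convex body* $K\subset\mathbb R^2$ is a compact convex set with area $|K|>0$. We write $\rho_{L,l}(K)$, $\rho_{\max}(K)$ and so on for the coefficients of a vector $(X,Y)$ that is uniformly distributed on $K$. Its coordinates are independent if and only if $K$ is a *box*, that is, a product of two intervals.

Table 1 lists the three sets used by Holzmann and Klar, with their known maximum correlations (see Buja, 1990), and two further examples. The tilted triangle has vertices $(0,0)$, $(1,2-\sqrt3)$ and $(2-\sqrt3,1)$, and the trapezoid is

$$
T_t=\{(x,y):|x|\le1,\ |y|\le1+tx\},\qquad 0<t<1 .
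$$

Throughout, $j=3.8317\ldots$ is the first positive zero of $J_1$. The computations are in the appendix.

| $K$ | $\rho_{l1}$ | $\rho_{l2}$ | $\rho_{L,l}$ | $\rho_{\max}$ |
|---|---|---|---|---|
| disc | $0$ | $-1/3$ | $1/3$ | $1/3$ |
| rhombus with vertices $(\pm1,0),(0,\pm1)$ | $0$ | $-3/7$ | $3/7$ | $1/2$ |
| triangle with vertices $(0,0),(1,0),(0,1)$ | $-1/2$ | $1/7$ | $1/2$ | $1/2$ |
| tilted triangle | $0$ | $-1/7$ | $1/7$ | $\ge0.76$ |
| $T_t$ as $t\to0$ | $0$ | $\sim-2t^2/3$ | $\sim2t^2/3$ | $\sim\sqrt{8t}/j$ |

*Table 1: Correlation coefficients of uniform distributions on convex sets.*

**Findings:** The agreement of $\rho_{L,l}$ and $\rho_{\max}$ in the first three rows does not extend to all convex sets. On the other hand, $\rho_{l2}$ is negative in each row in which $\rho_{l1}$ vanishes.

To explain the second observation, note that every non-trivial linear combination of $X$ and $Y$ has a density which is concave on its support, being proportional to a chord length of $K$. The kurtosis $\kappa(Z)=\mathbb E[\breve Z^4]$ of such a variable lies in a short interval.

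**Lemma 1.** *Let $Z$ have a density which is concave on its support. Then*

$$
9/5\le\kappa(Z)\le12/5 .
$$

*The lower bound is attained exactly for uniform densities, and the upper bound exactly for triangular densities.*

For symmetric unimodal distributions the lower bound is the classical Gauss–Winckler inequality. That simplices maximize such moment ratios among convex bodies was shown by Eitan (2024). We prove both bounds by writing the differences as sums of non-negative terms, which also gives the stability needed in Section 3.

A square attains both bounds, one along its sides and the other along its diagonals. For this reason the one-dimensional lemma yields sharp bivariate inequalities.

**Theorem 2.** *Let $(X,Y)$ be uniformly distributed on a convex body $K$. Then*

$$
\frac75\rho_{l1}^2-\frac35\le\operatorname{Cov}(\breve X^2,\breve Y^2)\le\frac75\rho_{l1}^2\tag{2}
$$

*and*

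$$
\rho_{l2}\le\frac{7\rho_{l1}^2}{4+3\rho_{l1}^2}.\tag{3}
$$

*All three bounds are attained for every $\rho_{l1}\in(-1,1)$. Equality holds in either upper bound if and only if the support of $(\breve X,\breve Y)$ is a rhombus with diagonals on the lines $y=\pm x$. In particular, $\rho_{L,l}(K)=0$ if and only if $X$ and $Y$ are independent.*

The right side of (3) is at most $|\rho_{l1}|$, so that on convex bodies

$$
\rho_{L,l}=\max(|\rho_{l1}|,\,-\rho_{l2}).
$$

For the distributions of Sarmanov and Bratoeva the same formula holds with $+\rho_{l2}$. Thus the absolute value around $\rho_{l2}$, which is superfluous for their class, is essential here.

The characterization survives convolution, and in particular independent measurement errors with unknown distributions.

**Corollary 3.** *Let $(X,Y)$ be a sum of finitely many independent random vectors. Suppose that at least one of them is uniform on a convex body, and that each of the others is uniform on a convex body, is bivariate normal, or has independent components with finite fourth moments. Then $\rho_{L,l}(X,Y)=0$ if and only if $X$ and $Y$ are independent.*

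*Proof.* Center all summands. The cumulant

$$
\mathbb E[X^2Y^2]-\mathbb E[X^2]\,\mathbb E[Y^2]-2\,\mathbb E[XY]^2
$$

is additive over independent summands and vanishes for the last two types. By Theorem 2 it is negative for every convex body other than a box, and it is zero for a box. If $\rho_{L,l}(X,Y)=0$, the cumulant of the sum is zero, so all the convex bodies are boxes. The sum of the normal summands then has covariance $\operatorname{Cov}(X,Y)=0$, and independence follows. The converse is clear. ∎

The result does not carry over to normal scores.

**Proposition 4.** *There is a convex body $K$ which is not a box and satisfies $\rho_L(K)=0$.*

**Remark 1 (Other densities).** Uniformity cannot be relaxed to log-concavity. Fix any $\gamma>0$ and consider the density proportional to $(1-\|(x,y)\|_p)_+^\gamma$, for which $\rho_{l1}=0$. For $p=1$, $\mathbb E[Y^2\mid X]$ is proportional to $(1-|X|)^2$, so $\rho_{l2}<0$. For $p=\infty$, the vector is a uniform point of $[-1,1]^2$ multiplied by an independent, non-constant factor $R>0$. Hence $\operatorname{Cov}(X^2,Y^2)=\operatorname{Var}(R^2)/9>0$. By continuity $\rho_{L,l}=0$ for some $p\in(1,\infty)$, although the support is not a box.

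**Remark 2 (Three dimensions).** Let $T=\{|y+z|\le1+x,\ |y-z|\le1-x\}$, a regular tetrahedron, and let $B$ be the unit ball. The bodies $(1-\theta)T+\theta B$ are invariant under permutations of the coordinates and under changes of two signs. Their coordinates are therefore centered, uncorrelated and exchangeable. Now $\mathbb E[Y^2\mid X]$ equals $(1+X^2)/6$ for $T$ and $(1-X^2)/4$ for $B$, so $\rho_{l2}$ vanishes for some $\theta\in(0,1)$. For this body all three pairs of coordinates have $\rho_{L,l}=0$. None of them is independent, since the planar projections have no corners.

## 3 Comparison with maximum correlation

To quantify Theorem 2, let

$$
\Omega(r)=\sup\{\rho_{\max}(K):K\text{ a convex body with }\rho_{L,l}(K)\le r\}.
$$

**Theorem 5.** *We have*

$$
\lim_{r\downarrow0}\frac{\Omega(r)}{r^{1/4}}=\frac{96^{1/4}}{j}=0.8169\ldots,
$$

*and the trapezoids $T_t$, $t\to0$, are asymptotically extremal. Consequently, (1) holds for all convex bodies with a universal constant $C$, and it fails for every exponent larger than $1/4$.*

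The exponent is the product of two square roots. First, a convex body with $\rho_{L,l}=r$ is essentially a box from which four thin triangles of relative area $O(r^{1/2})$ have been removed. Second, a value of $Y$ in the range of the top or bottom triangle restricts $X$ substantially. Such values have probability $O(r^{1/2})$ and produce a correlation of order up to $r^{1/4}$. The best transformation of $X$ solves a weighted Hardy inequality, which is where $J_1$ enters.

Next let $\widehat{\rho_{L,l}}$ be the empirical coefficient based on $n$ independent observations. Under independence, finite eighth moments and vanishing third central moments, the two empirical correlations multiplied by $\sqrt n$ are asymptotically independent standard normal (Holzmann and Klar, 2023, Section 3). Accordingly, consider the test which rejects independence if

$$
\sqrt n\,\widehat{\rho_{L,l}}>z,\qquad (2\Phi(z)-1)^2=1-\alpha,\quad z>0 .
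$$

**Corollary 6.** *Suppose that the $n$ observations are uniform on a convex body $K_n$.*

1. *If $n^{1/8}\rho_{\max}(K_n)\to\infty$, the power of the test tends to one.*
2. *If $K_n=T_{t_n}$ with $t_n\to0$ and $n^{1/8}\rho_{\max}(K_n)\to0$, the power tends to $\alpha$.*

*Proof.* A concave density on $[-1,1]$ has variance at least $1/6$, see the proof of Lemma 1. Hence $|\breve X|,|\breve Y|\le2\sqrt6$ for all convex bodies. Moreover, $\breve X^2$ and $\breve Y^2$ have variance at least $4/5$. The two empirical correlations are therefore functions of empirical moments of uniformly bounded variables, and these functions are smooth near the closure of the set of possible true moments. It follows that $\widehat{\rho_{L,l}}=\rho_{L,l}(K_n)+O_{\mathbb P}(n^{-1/2})$. Together with (1) this proves the first claim.

In the second case $\sqrt n\,\rho_{L,l}(K_n)\to0$ by the last row of Table 1, and all moments converge to those of a square. By the Lindeberg theorem and the delta method, the statistic has the same limit as under independence. ∎

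**Remark 3 (The rank test).** For continuous margins, $\sqrt n$ times the error of the rank estimator of $(\rho_{R1},\rho_{R2})$ has a centered normal limit (Holzmann and Klar, 2023, Proposition 2). For the body in Proposition 4, the probability that $\sqrt n\,\widehat{\rho_L}\le z$ therefore stays bounded away from zero. Thus the moment-based test is consistent against all convex alternatives, while the rank test is not.

## 4 Concluding remarks

Uniform distributions on planar convex sets form a second nonparametric class, besides that of Sarmanov and Bratoeva, on which the linear Lancaster correlation characterizes independence. On this class the coefficient also controls maximum correlation, but it should not be read as an approximation to it: their ratio is unbounded.

We have determined $\Omega(r)$ only asymptotically. The tilted triangle shows that the best global constant in (1) exceeds $1.23$, so it differs from the limit in Theorem 5. Its value remains open, as does the sharp lower bound for $\rho_{l2}$ that would complement (3).

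# Appendix

## Proof of Lemma 1

We may assume that the density $f$ has support $[-1,1]$. Let $f_m$ be the triangular density on this interval with mode $m\in[-1,1]$. The Green function of $-d^2/dx^2$ with zero boundary values is $\frac12(1-m^2)f_m(x)$. This gives the classical representation of $f$ as a mixture of the $f_m$, in which the random mode $M$ has distribution

$$
f(-1+)\,\delta_{-1}+f(1-)\,\delta_1+\tfrac12(1-m^2)\,(-f'')(dm).\tag{4}
$$

With $m_k=\mathbb E[M^k]$, integration gives

$$
\mathbb E[Z]=\frac{m_1}3,\quad \mathbb E[Z^2]=\frac{1+m_2}6,\quad \mathbb E[Z^3]=\frac{m_1+m_3}{10},\quad \mathbb E[Z^4]=\frac{1+m_2+m_4}{15}.\tag{5}
$$

Hence the variance $\sigma^2$ and the fourth central moment $\mu_4$ satisfy

$$
\begin{aligned}
6\sigma^2&=1+m_2-\tfrac23m_1^2,\\
15\mu_4&=1+m_2+m_4-\tfrac13m_1^2-2m_1m_3+\tfrac53m_1^2m_2-\tfrac59m_1^4 .
\end{aligned}
$$

In particular $1/6\le\sigma^2\le1/3$. Expanding both sides verifies the identities

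$$
36\sigma^4-15\mu_4=\operatorname{Var}(M)^2+\mathbb E\big[(M-m_1)^2(1-M^2)\big],\tag{6}
$$

$$
15\mu_4-27\sigma^4=\operatorname{Var}(M^2-m_1M)+\Big(\frac{1-m_2}2+\frac{m_1^2}3\Big)^2+\frac{m_1^2}3 .\tag{7}
$$

Both right sides are non-negative. The first vanishes if and only if $M$ is constant. The second vanishes if and only if $M=\pm1$ with equal probabilities, that is, $f\equiv1/2$. ∎

## Proof of Theorem 2

Assume that $X$ and $Y$ are standardized, and put $\rho=\rho_{l1}$ and $N=\operatorname{Cov}(X^2,Y^2)$.

*The covariance bounds.* Let $p=(1+\rho)/2$ and $q=(1-\rho)/2$, and define $U,V$ and $W_\pm$ by

$$
X=\sqrt p\,U+\sqrt q\,V,\qquad Y=\sqrt p\,U-\sqrt q\,V,\qquad W_\pm=(U\pm V)/\sqrt2 .
$$

Both $(U,V)$ and $(W_+,W_-)$ are standardized, uncorrelated and uniform on a convex body. We have $XY=pU^2-qV^2$ and

$$
6\,\mathbb E[U^2V^2]=2\kappa(W_+)+2\kappa(W_-)-\kappa(U)-\kappa(V).
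$$

Therefore

$$
1+N=\Big(p^2+\frac{pq}3\Big)\kappa(U)+\Big(q^2+\frac{pq}3\Big)\kappa(V)-\frac{2pq}3\big(\kappa(W_+)+\kappa(W_-)\big).\tag{8}
$$

By Lemma 1 the right side lies between $\frac95-\frac{28}5pq$ and $\frac{12}5-\frac{28}5pq$. Since $4pq=1-\rho^2$, this is (2).

If the upper bound is attained, then $W_+$ is uniform. The support of $(W_+,W_-)$ thus has vertical chords of constant length. Its upper boundary is concave and its lower boundary is convex, so both are affine with a common slope. This slope is zero because $W_+$ and $W_-$ are uncorrelated. Hence $(U,V)$ is uniform on $\{|u|+|v|\le\sqrt6\}$, which means that the support of $(X,Y)$ is a rhombus as stated.

Conversely, for such a rhombus $U$ and $V$ are triangular and $W_\pm$ are uniform, so equality holds. The lower bound is attained if $U$ and $V$ are independent and uniform. For $\rho=0$ the rhombus is a box, which proves the last assertion of the theorem.

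*The correlation bound.* Let $G^2=(\kappa(X)-1)(\kappa(Y)-1)$ with $G>0$, so that $\rho_{l2}=N/G$. Choose $\theta>0$ with $\theta^4=(\kappa(Y)-1)/(\kappa(X)-1)$. Then

$$
\operatorname{Var}(\theta X^2-\theta^{-1}Y^2)=2(G-N).
$$

As a quadratic form in $(U,V)$, the variable on the left is indefinite. After a rotation it equals $\lambda_1Z_1^2-\lambda_2Z_2^2$, where $\lambda_1,\lambda_2>0$ and $(Z_1,Z_2)$ is standardized, uncorrelated and uniform on a convex body. The trace of the square of its matrix is

$$
\lambda_1^2+\lambda_2^2=\theta^2+\theta^{-2}-2\rho^2\ge2(1-\rho^2).
$$

Now $\operatorname{Var}(Z_i^2)\ge4/5$ by Lemma 1, and $\operatorname{Cov}(Z_1^2,Z_2^2)\le0$ by (2). Hence $G\ge N+\frac45(1-\rho^2)$. If $N\ge0$, we obtain

$$
\rho_{l2}\le\frac N{N+\frac45(1-\rho^2)}\le\frac{7\rho^2}{4+3\rho^2},
$$

and equality forces $N=\frac75\rho^2$. If $N<0$, then (3) holds strictly. For the rhombus, $\mathbb E[U^2V^2]=2/5$ and $\kappa(X)=\kappa(Y)=(9+3\rho^2)/5$, so that (3) is an equality. ∎

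## Computations for Table 1

All non-trivial linear combinations of the coordinates have kurtosis $2$ for a disc and $12/5$ for a triangle. By (8), $\rho_{l2}=-1/3$ for the disc and $\rho_{l2}=(8\rho_{l1}^2-1)/7$ for every triangle. The rhombus in the table attains the lower bound in (2) and has triangular margins, so $\rho_{l2}=-3/7$.

The tilted triangle is equilateral, so $\rho_{l1}=0$. Near the origin it coincides with the cone $cx\le y\le x/c$, where $c=2-\sqrt3$. As $\gamma\uparrow1$, the means of $X^{-\gamma}$ and $Y^{-\gamma}$ stay bounded, while their second moments diverge owing to the origin. Substituting $y=sx$ gives

$$
\rho_{\rm Pear}(X^{-\gamma},Y^{-\gamma})\to\frac{\int_c^{1/c}s^{-1}\,ds}{1/c-c}=\frac{\log(2+\sqrt3)}{\sqrt3}=0.7603\ldots
$$

For $T_t$, symmetry gives $\rho_{l1}=0$. The density of $X$ is $(1+tx)/2$, with third central moment $-2t/15+O(t^3)$, and $\mathbb E[Y^2\mid X]=(1+tX)^2/3$. The variances of both centered squares tend to $4/45$, and

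$$
\operatorname{Cov}\big((X-\mathbb E X)^2,Y^2\big)=\frac13\Big(-\frac4{15}+\frac4{45}\Big)t^2+O(t^3).
$$

Thus

$$
\rho_{L,l}(T_t)=-\rho_{l2}(T_t)\sim\tfrac23t^2 .\tag{9}
$$

The maximum correlation of $T_t$ is obtained at the end of the proof of Theorem 5.

## Proof of Proposition 4

Put $H(p)=\Phi^{-1}(p)^2-1$, $f=H\circ F_X$ and $g=H\circ F_Y$. Then $2\rho_{R2}=\mathbb E[f(X)g(Y)]$. The function $H$ is symmetric about $1/2$ and orthogonal to the affine functions on $(0,1)$.

We first show that $\rho_{R2}(T_t)>0$ for small $t$. Since $\mathbb E[f(X)]=0$, we may replace $g$ by $g-g(1)$. This gives

$$
4\rho_{R2}(T_t)=\int_{-1}^1f(x)\big(c_t+t\,\Gamma_t(x)\big)\,dx,
$$

where

$$
c_t=\int_0^1\big(g(y)-g(1)\big)\,dy,\qquad \Gamma_t(x)=\int_0^x\big(g(1+t\xi)-g(1)\big)\,d\xi .
$$

For $|\xi|<1$ we have $\mathbb P(Y>1+t\xi)=t(1-\xi)^2/8$. In particular $|c_t|\le1+H(t/8)=O(\log(1/t))$. Further, $F_X^{-1}(p)=2p-1+O(t)$ uniformly in $p$, so substituting $p=F_X(x)$ shows that $\int xf(x)\,dx=O(t)$. Since $\int f(x)(1+tx)\,dx=0$, it follows that $\int f(x)\,dx=O(t^2)$. The contribution of $c_t$ is therefore $o(t)$.

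By the standard estimates for Mills' ratio, $pH'(p)\in[-2,0]$ for $p\le1/2$, and $pH'(p)\to-2$ as $p\to0$. Hence

$$
g(1+t\xi)-g(1)=H\big(t(1-\xi)^2/8\big)-H(t/8)\to-4\log(1-\xi),
$$

with the left side dominated by $4|\log(1-\xi)|$. So $\Gamma_t$ converges uniformly to a strictly convex function $\Gamma$, and

$$
\frac{2\rho_{R2}(T_t)}t\to\int_0^1H(p)\,\Gamma(2p-1)\,dp .
$$

Subtract from $\Gamma(2p-1)$ its secant through the two zeros of $H$. This leaves the integral unchanged and makes the integrand positive almost everywhere. The limit is thus positive.

For the unit disc $B$, $f(X)$ is strictly increasing in $|X|$, and $\mathbb E[g(Y)\mid X]$ is strictly decreasing in $|X|$. Therefore $\rho_{R2}(B)<0$.

Fix a small $t$ and let $K_\theta=(1-\theta)T_t+\theta B$. These bodies are symmetric about the $x$-axis, so $\rho_{R1}(K_\theta)=0$. The joint law of the normal scores is weakly continuous in $\theta$ and has fixed margins. By uniform integrability $\rho_{R2}(K_\theta)$ is continuous, and it vanishes for some $\theta\in(0,1)$. This $K_\theta$ has no corners and is not a box. ∎

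## Proof of Theorem 5

Both coefficients are invariant under affine maps of the individual coordinates. We may therefore assume that the smallest box containing $K$ is $S=[-1,1]^2$. Put

$$
\varepsilon=\rho_{L,l}(K)^{1/2}.
$$

By Theorem 2 only $\varepsilon>0$ needs to be considered. All $O$- and $o$-terms below refer to $\varepsilon\to0$ and are uniform in $K$.

There are concave functions $u_i:[-1,1]\to[-1,1]$ with maximum $1$ such that

$$
K=\{(x,y)\in S:-u_2(x)\le y\le u_1(x)\}=\{(x,y)\in S:-u_4(y)\le x\le u_3(y)\}.
$$

Let $t_i\in[-2,2]$ be the right derivative of $u_i$ at $0$, and let $\ell_i(x)=1-|t_i|+t_ix$. Within $S$ define

$$
\Delta_1=\{y>\ell_1(x)\},\quad \Delta_2=\{-y>\ell_2(x)\},\quad \Delta_3=\{x>\ell_3(y)\},\quad \Delta_4=\{-x>\ell_4(y)\},
$$

and let $Q=S\setminus\bigcup_i\Delta_i$. Finally set

$$
b=\frac{|t_1|+|t_2|}2,\qquad b'=\frac{|t_3|+|t_4|}2 .
$$

We show that $K$ is close to $Q$, bound $b$ and $b'$ in terms of $\varepsilon$, and then bound the maximum correlation in terms of $b$ and $b'$.

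**Lemma 7.** *We have $t_i=O(\varepsilon)$ for all $i$, and $|K\triangle Q|=O(\varepsilon^{4/3})$.*

*Proof.* Adding the upper bounds of Lemma 1 for the fourth moments of $\breve X+\breve Y$ and $\breve X-\breve Y$ yields

$$
\kappa(X)+\kappa(Y)-\frac{18}5\le\frac{48}5\rho_{l1}^2-6\rho_{l2}\sqrt{(\kappa(X)-1)(\kappa(Y)-1)} .
$$

By Lemma 1, both kurtoses are therefore $9/5+O(\varepsilon^2)$. Inserting this on the right gives

$$
\kappa(X)+\kappa(Y)-\frac{18}5\le\frac{24}5\varepsilon^2+O(\varepsilon^4).\tag{10}
$$

Apply (7) to $X$. Each of its three terms is $O(\varepsilon^2)$, so $m_1$, $1-m_2$ and the standard deviation of $M^2$ are $O(\varepsilon)$. Thus $\mathbb E[X]=O(\varepsilon)$ and $\mathbb E[(1-M^2)^2]=O(\varepsilon^2)$.

The density of $X$ is $(u_1+u_2)/|K|$, and the measures $-u_1''$ and $-u_2''$ are non-negative. By (4), and by the same argument for $Y$,

$$
\int_{(-1,1)}(1-m^2)^3\,(-u_i'')(dm)=O(\varepsilon^2),\qquad i=1,\dots,4 .
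$$

For $m$ between $0$ and $x$ we have $|x-m|\le1-|m|\le(1-m^2)^3/(1-|x|)^2$. Taylor's formula therefore gives

$$
0\le u_i(0)+t_ix-u_i(x)=O\Big(\min\Big\{1,\frac{\varepsilon^2}{(1-|x|)^2}\Big\}\Big).\tag{11}
$$

The integral of this error over $[-1,1]$ is $O(\varepsilon)$. The density of $X$ is at most $1$, and $\mathbb E[Y\mid X]=(u_1-u_2)(X)/2$. Hence

$$
|K|\,\mathbb E[X]=\tfrac23(t_1+t_2)+O(\varepsilon),\qquad \operatorname{Cov}(X,Y)=\tfrac12(t_1-t_2)\operatorname{Var}(X)+O(\varepsilon).
$$

Both left sides are $O(\varepsilon)$, and $\operatorname{Var}(X)\ge1/6$. So $t_1,t_2=O(\varepsilon)$, and likewise $t_3,t_4=O(\varepsilon)$.

Since $\max u_i=1$, we have $u_i(0)+|t_i|\ge1$. Evaluating (11) at $x=\pm(1-\varepsilon^{1/3})$ gives $u_i(0)+|t_i|\le1+O(\varepsilon^{4/3})$. Therefore

$$
|u_i(x)-\ell_i(x)|=O\big(\varepsilon^{4/3}+\varepsilon^2(1-|x|)^{-2}\big).
$$

For small $\varepsilon$, the strip $|x|\le1-\varepsilon^{2/3}$ does not meet $\Delta_3\cup\Delta_4$. By the last bound, the part of $K\triangle Q$ in this strip has area $O(\varepsilon^{4/3})$. The same holds for the strip $|y|\le1-\varepsilon^{2/3}$, and the rest of $S$ has area $4\varepsilon^{4/3}$. ∎

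**Lemma 8.** *We have $\max(b,b')\le\sqrt{3/2}\;\varepsilon+o(\varepsilon)$.*

*Proof.* Put

$$
a=\frac{t_1+t_2}2,\qquad s=\frac{t_1-t_2}2,\qquad d=\frac{|t_1|-|t_2|}2,
$$

and define $a',s'$ in the same way from $t_3,t_4$. Then $b=\max(|a|,|s|)$ and $b^2+d^2=a^2+s^2$.

The triangles $\Delta_i$ overlap in area $O(\varepsilon^2)$, and $|K|=4+O(\varepsilon)$. For a fixed polynomial $P$ with $\int_SP=0$, Lemma 7 thus gives

$$
\mathbb E[P(X,Y)]=-\frac14\sum_{i=1}^4\int_{\Delta_i}P+o(\varepsilon).
$$

Here $\int_{\Delta_1}P=\int_{-1}^1(|t_1|-t_1x)P(x,1)\,dx+O(\varepsilon^2)$, and similarly for the other sides. Up to $o(\varepsilon)$ we obtain

$$
\mathbb E[XY]=\frac{s+s'}3,\quad \mathbb E[Y]=\frac{a'}3-d,\quad \mathbb E[Y^2]=\frac{1-2b}3,\quad \mathbb E[Y^3]=\frac{a'}5-d .
$$

As $\mathbb E[XY]=\operatorname{Cov}(X,Y)+\mathbb E[X]\mathbb E[Y]=O(\varepsilon^2)$, we have $s'=-s+o(\varepsilon)$. By (5), the random mode $M$ belonging to $Y$ satisfies, again up to $o(\varepsilon)$,

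$$
m_1=a'-3d,\qquad m_2=1-4b,\qquad m_3=a'-7d .
$$

Since $\operatorname{Var}(M)\le1$, the Cauchy–Schwarz inequality gives

$$
\operatorname{Var}(M^2-m_1M)\ge\operatorname{Cov}(M^2-m_1M,M)^2=(m_3-2m_1m_2+m_1^3)^2=(a'+d)^2+o(\varepsilon^2).
$$

Insert this into (7) and use $\sigma^2\le1/3$ to get

$$
\begin{aligned}
\kappa(Y)-\frac95&\ge\frac35\Big((a'+d)^2+4b^2+\frac{(a'-3d)^2}3\Big)+o(\varepsilon^2)\\
&=\frac45a'^2+\frac{12}5(a^2+s^2)+o(\varepsilon^2).
\end{aligned}
$$

Adding the corresponding bound for $X$ and comparing with (10), we find

$$
\tfrac23(a^2+a'^2)+s^2\le\varepsilon^2+o(\varepsilon^2).
$$

Hence each of $|a|,|a'|,|s|,|s'|$ is at most $\sqrt{3/2}\,\varepsilon+o(\varepsilon)$. ∎

**Lemma 9.** *We have $\rho_{\max}(K)^2\le8j^{-2}\max(b,b')+o(\varepsilon)$. If $t_1t_2\ge0$ and $t_3t_4\ge0$, equality holds up to $o(\varepsilon)$.*

*Proof.* Let $\lambda$ be the uniform distribution on $[-1,1]$. We identify a function of $(x,y)\in S$ with the integral operator on $L^2(\lambda)$ which integrates over $y$. The operator norm is denoted by $\|\cdot\|$. It is bounded by the Hilbert–Schmidt norm $\|\cdot\|_{\rm HS}$.

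Let $w(x)$ and $v(y)$ be the $\lambda$-measures of the vertical and horizontal chords of $K$. By Lemma 7,

$$
\delta:=\int(1-w)\,d\lambda=\int(1-v)\,d\lambda=1-|K|/4=O(\varepsilon).
$$

Let $\Pi,\Pi_w,\Pi_v$ be the projections onto the orthogonal complements of $1,\sqrt w,\sqrt v$. Multiplying the transformations of $X$ and $Y$ by $\sqrt w$ and $\sqrt v$ in the definition of maximum correlation gives

$$
\rho_{\max}(K)=\|\Pi_w\,k\,\Pi_v\|,\qquad k(x,y)=\frac{\mathbf 1_K(x,y)}{\sqrt{w(x)v(y)}} .
$$

With $A(x)=w(x)^{-1/2}-1$ and $B(y)=v(y)^{-1/2}-1$, we decompose

$$
k=1-\mathbf 1_{S\setminus K}+A\mathbf 1_K+B\mathbf 1_K+AB\mathbf 1_K .\tag{12}
$$

*Step 1: The last term is negligible.* We claim that, once $\delta\le1/2$,

$$
\lambda(B>z)\le4\delta/z^2,\qquad z>0 .
$$

For $z\le1$, the inequality $B>z$ implies $1-v>z^2/4$, and Markov's inequality applies. For $z>1$, note that $\max v\ge1/2$. Since $v$ is concave, $h\mapsto\lambda(v<h)$ is convex on $[0,1/2]$, and it vanishes at $0$. Thus $\lambda(v<h)\le2h\,\lambda(v<1/2)\le4h\delta$ on this interval. Taking $h=(1+z)^{-2}$ proves the claim.

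By decreasing rearrangement, every Borel set $E$ satisfies

$$
\int_EB^{3/2}\,d\lambda\le\int_0^{\lambda(E)}(4\delta/h)^{3/4}\,dh=4(4\delta)^{3/4}\lambda(E)^{1/4}.
$$

The same holds for $A$. For unit vectors $\phi(x),\psi(y)$, the Cauchy–Schwarz inequality with respect to $\lambda\otimes\lambda$ gives

$$
\Big(\iint_KAB\,|\phi\psi|\Big)^2\le\iint_K\phi^2A^{1/2}B^{3/2}\cdot\iint_K\psi^2A^{3/2}B^{1/2}.
$$

In the first factor, integrate over the vertical chord and use $A^{1/2}\le w^{-1/4}$. Treat the second factor symmetrically. This shows that

$$
\|AB\mathbf 1_K\|\le4(4\delta)^{3/4}=o(\sqrt\varepsilon).
$$

*Step 2: Replacing $K$ by polygons.* Let $K_*=S\setminus(\Delta_1\cup\Delta_2)$, and define $v_*$ and $B_*$ from $K_*$ as above. Then $v_*=1$ outside

$$
I=[-1,-1+2|t_2|]\cup[1-2|t_1|,1].
$$

On each of these two intervals $v_*$ runs linearly through $[0,1]$. Hence $\int_Iv_*^{-\gamma}\,d\lambda=O(\varepsilon)$ for each fixed $\gamma\in[0,1)$.

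Let $D(y)$ be the $\lambda$-measure of the symmetric difference of the chords of $K$ and $K_*$ at height $y$. The chords of $K_*$ and $Q$ differ by $O(\varepsilon)$, so Lemma 7 gives $\int D^2\,d\lambda=O(\varepsilon^{4/3})$.

Let $e(y)$ be the $L^2(\lambda)$-norm of $(B\mathbf 1_K-B_*\mathbf 1_{K_*})(\cdot,y)$. For $y\notin I$ we have $e=1-\sqrt v\le D$. For $y\in I$ we have $e\le2$. Moreover, the normalized indicators of the two chords are at distance at most $2\sqrt{D/v_*}$, and the indicators themselves are at distance $\sqrt D$. So $e\le3\sqrt{D/v_*}$, and hence $e^2\le6\sqrt{D/v_*}$ on $I$. By Hölder's inequality,

$$
\int e^2\,d\lambda\le\int D^2\,d\lambda+6\Big(\int D^2\,d\lambda\Big)^{1/4}\Big(\int_Iv_*^{-2/3}\,d\lambda\Big)^{3/4}=O(\varepsilon^{13/12}).
$$

Now put

$$
R=\mathbf 1_{K_*}/\sqrt{v_*}-1=B_*\mathbf 1_{K_*}-\mathbf 1_{\Delta_1\cup\Delta_2},
$$

and define $R'$ and $I'$ from $\Delta_3,\Delta_4$ by exchanging the roles of the coordinates. By Lemma 7, $\mathbf 1_{S\setminus K}$ differs from $\sum_i\mathbf 1_{\Delta_i}$ by $O(\varepsilon^{2/3})$ in Hilbert–Schmidt norm. Together with (12), Step 1, and the last estimate and its counterpart for $A$, this gives

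$$
\|k-1-R-R'\|=o(\sqrt\varepsilon).
$$

*Step 3: Separating the two directions.* The kernel $R$ vanishes for $y\notin I$, and each $R(\cdot,y)$ is a difference of two unit vectors. Thus $\|R\|=O(\sqrt\varepsilon)$ and

$$
\|R-R\Pi\|\le\|R\|\,\lambda(I)^{1/2}=O(\varepsilon).
$$

Likewise $\|R'\|=O(\sqrt\varepsilon)$ and $\|R'-\Pi R'\|=O(\varepsilon)$.

The functions $1$ and $\sqrt w$ are at distance at most $\sqrt\delta$ in $L^2(\lambda)$. Hence the vector $\Pi_w1$ and the operator $\Pi_w-\Pi$ have norm at most $\sqrt\delta$, and the same holds for $v$. In particular, the constant kernel contributes at most $\delta$ to $\|\Pi_wk\Pi_v\|$. It follows that

$$
\rho_{\max}(K)=\|\Pi R+R'\Pi\|+o(\sqrt\varepsilon).
$$

The kernel of $\Pi R$ is $(\mathbf 1_{K_*}-v_*)/\sqrt{v_*}$. Its restriction to $x\in I'$ has squared Hilbert–Schmidt norm at most

$$
\int_I\min\{1,\lambda(I')/v_*\}\,d\lambda\le\lambda(I')^{1/2}\int_Iv_*^{-1/2}\,d\lambda=O(\varepsilon^{3/2}).
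$$

Up to $o(\sqrt\varepsilon)$, therefore, $\Pi R$ is supported on $(I')^c\times I$. Similarly, $R'\Pi$ is supported on $I'\times I^c$. These blocks have disjoint rows and disjoint columns, so

$$
\rho_{\max}(K)=\max(\|\Pi R\|,\|R'\Pi\|)+o(\sqrt\varepsilon).\tag{13}
$$

*Step 4: The eigenvalue problem.* Let $\phi$ be a unit vector orthogonal to the constants. For $i=1,2$, let $F_i(p)$ be the integral of $\phi$ over the interval of $\lambda$-measure $p$ that has $\operatorname{sign}(t_i)$ as an endpoint. If $t_i=0$, either endpoint may be used. These intervals are the chords of $K_*$ at heights in $I$. Substituting $p=v_*(y)$ gives

$$
\|\Pi R\|^2=\sup_\phi\sum_{i=1}^2|t_i|\int_0^1\frac{F_i(p)^2}p\,dp .
$$

Each $F_i$ satisfies $F_i(0)=F_i(1)=0$ and $\int_0^1F_i'(p)^2\,dp=1$.

The function $F_0(p)=\sqrt p\,J_1(j\sqrt p)$ is positive on $(0,1)$, vanishes at both ends, and solves $F_0''=-j^2F_0/(4p)$. For smooth $F$ with compact support in $(0,1)$, integration by parts gives the usual ground state identity

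$$
\int_0^1F'^2\,dp-\frac{j^2}4\int_0^1\frac{F^2}p\,dp=\int_0^1F_0^2\big((F/F_0)'\big)^2\,dp\ge0 .
$$

By approximation, $\int_0^1F_i^2/p\,dp\le4/j^2$, with equality for the normalized multiple of $F_0$. Hence $\|\Pi R\|^2\le8b/j^2$. If $t_1t_2\ge0$, we can take $F_1=F_2$, and equality holds. The same argument applies to $R'\Pi$, and (13) completes the proof. ∎

*Proof of Theorem 5.* Lemmas 8 and 9 give, uniformly in $K$,

$$
\rho_{\max}(K)^4\le\frac{64}{j^4}\cdot\frac32\,\varepsilon^2+o(\varepsilon^2)=\Big(\frac{96}{j^4}+o(1)\Big)\rho_{L,l}(K).
$$

This is the upper bound for $\Omega$.

After rescaling, $T_t$ has $t_1=t_2=t/(1+t)$ and $t_3=t_4=0$. By (9) and the equality case of Lemma 9,

$$
\rho_{L,l}(T_t)\sim\tfrac23t^2,\qquad \rho_{\max}(T_t)^2\sim8t/j^2 .
$$

Hence $\rho_{\max}(T_t)^4/\rho_{L,l}(T_t)\to96/j^4$. By continuity $\rho_{L,l}(T_t)$ takes all small positive values, which gives the matching lower bound for $\Omega$ and the optimality of the exponent.

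Finally, $\Omega\le1$, so $\Omega(r)/r^{1/4}$ is bounded on $(0,1]$. Together with $\Omega(0)=0$, this proves (1). ∎

## References

Alonso-Gutiérrez, D. and J. Bernués (2018). The square negative correlation on $\ell_p^n$ balls. arXiv:1803.06847.

Anttila, M., K. Ball, and I. Perissinaki (2003). The central limit problem for convex bodies. *Transactions of the American Mathematical Society 355*, 4723–4735.

Buja, A. (1990). Remarks on functional canonical variates, alternating least squares methods and ACE. *The Annals of Statistics 18*, 1032–1069.

Eitan, Y. (2024). The centered convex body whose marginals have the heaviest tails. *Studia Mathematica 274*.

Gebelein, H. (1941). Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. *Zeitschrift für Angewandte Mathematik und Mechanik 21*, 364–379.

Hirschfeld, H. O. (1935). A connection between correlation and contingency. *Proceedings of the Cambridge Philosophical Society 31*, 520–524.

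Holzmann, H. and B. Klar (2023). Lancaster correlation – a new dependence measure linked to maximum correlation. arXiv:2303.17872.

Papadatos, N. and T. Xifara (2013). A simple method for obtaining the maximal correlation coefficient and related characterizations. *Journal of Multivariate Analysis 118*, 102–114.

Rényi, A. (1959). On measures of dependence. *Acta Mathematica Academiae Scientiarum Hungaricae 10*, 441–451.

Sarmanov, O. V. and Z. N. Bratoeva (1967). Probabilistic properties of bilinear expansions of Hermite polynomials. *Theory of Probability and its Applications 12*, 470–481.

Wojtaszczyk, J. O. (2007). The square negative correlation property for generalized Orlicz balls. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1910. Springer. arXiv:0803.0433.
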